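# On the limit points of derivative-free trust-region methods that move to their best sample point

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative-free trust-region framework of Conn, Scheinberg and Toint (1996) may move to its best interpolation point even when that point lies outside the trust region. Their final theorem states that all limit points are critical. We show that this is false, and we determine exactly when it fails. Under their assumptions, and for runs with infinitely many successful iterations, a non-critical point $\bar x$ is a limit point of some run if and only if $\|\nabla f(z)\|/(f(z)-f(\bar x))$ stays bounded along a sequence on which $f$ decreases to $f(\bar x)$. Bounded runs are therefore safe for analytic or convex functions. We also exhibit failure in $\mathbf R^3$ for a $C^\infty$ function and a method with a prescribed coordinate stencil, whose sampling radius tends to zero more slowly than the trust-region radius. Our examples use models that are less than fully quadratic, as the framework allows. A one-line change in the radius update restores the theorem without restricting the moves.

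## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbf R^n} f(x),\tag{1.1}$$

in which $f$ is smooth but only its values are available, each at considerable expense. A model-based method spends some evaluations on trial points and others on keeping its interpolation set well placed. A point of the second kind sometimes has the lowest value, and it then seems wasteful not to move there.

Conn, Scheinberg and Toint (1996), hereafter CST, built such moves into their framework. They also introduced a second sampling region, whose size is governed by the model gradient and not by the trust-region radius. Together, these features allow moves whose length is unrelated to the radius. We ask: *which points can be limit points of such a method?*

Theorem 12 of CST answers that only critical points can. Its proof bounds the length of every move by the radius, which the algorithm does not ensure. We will see that the statement itself fails, and that the correct answer depends on the following notion. We call $c$ an *irregular value* of $f$ if there are a constant $M$ and a sequence $\{z_j\}$ such that

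$$f(z_j)>c,\qquad f(z_j)\to c,\qquad \|\nabla f(z_j)\|\le M\,(f(z_j)-c).\tag{1.2}$$

For example, a limit from above of critical values is irregular.

Our results concern runs with infinitely many successful iterations, under the assumptions of Section 3.

- For every choice of the algorithmic constants, the non-critical points that can occur as limit points are exactly those whose value is irregular (Theorem 2).
- Failure does not require sample points chosen with knowledge of $f$. It occurs for a fixed stencil whose radius tends to zero more slowly than the trust-region radius, with no enlargement of the latter (Theorem 4).
- Failure is impossible if the radius is kept above a fixed fraction of the last move (Theorem 5). It is also impossible if $f$ has bounded third derivatives and the radius is reduced only with fully quadratic models (Theorem 6).

Section 2 reviews earlier work, and Section 3 recalls the framework. The limit points are analyzed in Section 4, and Section 5 contains some concluding remarks.

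## 2 Earlier work on the criticality of limit points

### 2.1 Classical trust-region methods

When gradients are available and each accepted step achieves a fixed fraction of the predicted decrease, the whole sequence of gradients tends to zero. The argument goes back to Thomas (1975). It shows that passing between a large and a small gradient costs a definite decrease in $f$, and our Theorem 5 adapts it. Yuan (1998) showed that the conclusion can fail if every decrease is accepted. Our mechanism is different, since all the moves in our examples pass a sufficient decrease test.

### 2.2 Additional steps

Conn, Vicente and Visweswariah (1999) and Conn, Gould and Toint (2000) study additional, or "magical", steps that lower $f$ after a trust-region step. Their results on the whole gradient sequence use conditions that control the length of these steps. Gratton and Vicente (2014) place a search step before each trust-region iteration. The necessity part of Theorem 2 allows additional steps of any length, and shows that they can do harm only at an irregular value.

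Condition (1.2) is the failure of a very weak form of the gradient inequalities of Łojasiewicz (1963) and Kurdyka (1998). Absil, Mahony and Andrews (2005) used the Łojasiewicz inequality for descent methods in which the decrease controls the length of the step.

### 2.3 Derivative-free methods

Conn, Scheinberg and Vicente (2009) prove that the gradients tend to zero in a later framework, in which the iterate moves only to the trial point. Our examples do not contradict that result. For direct search methods, the limits of the convergence theory have been explored by Audet (2004), by Audet, Bouchet and Bourdin (2022) and by Huang and Zhang (2026). The first of these is closest in spirit to the present paper, as it exhibits non-critical accumulation points of pattern search. We have found no earlier counterexample to Theorem 12 of CST, and no characterization like that of Theorem 2.

## 3 The class of algorithms

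At iteration $k$, the function is interpolated on a set $Y$ containing $x_k$ by a model

$$m_k(x_k+s)=f(x_k)+\langle g_k,s\rangle+\tfrac12\langle s,H_ks\rangle .$$

We write $\mathcal Q_k(\delta)$ for the closed ball with center $x_k$ and radius $\delta$, and $\mathcal B_k=\mathcal Q_k(\Delta_k)$ for the trust region. The assumptions of CST are as follows.

**A.1** The function $f$ is twice continuously differentiable, with $\|\nabla f\|\le\kappa_{\rm fg}$ and $\|\nabla^2f\|\le\kappa_{\rm fh}$ on $\mathbf R^n$.

**A.2** The function $f$ is bounded below.

**A.3** There is a constant $\kappa_{\rm mh}>0$ such that $\|H_k\|\le\kappa_{\rm mh}$ for all $k$.

### 3.1 Adequate interpolation sets

The points of $Y$, and their Newton fundamental polynomials, are grouped into blocks by degree. The set $Y$ is *adequate in* $\mathcal Q_k(\delta)$ if three conditions hold:

- it has at least $n+1$ points, all in $\mathcal Q_k(\delta)$;
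- the polynomials of each block are bounded by a given constant $\kappa_{\rm n}>1$ at the points of the next block;
- those of the last block are bounded by $\kappa_{\rm n}$ on $\mathcal Q_k(\delta)$.

Theorem 4 of CST draws the following consequence, which we list as an assumption and verify directly in our examples.

**A.4** There is a constant $\kappa_{\rm eg}$ such that $\|\nabla f(x_k)-g_k\|\le\kappa_{\rm eg}\max[\delta,\delta^2]$ whenever $Y$ is adequate in $\mathcal Q_k(\delta)$.

An *improvement* of $Y$ in a ball is any operation that keeps $x_k$ in $Y$ and leads to adequacy in that ball after finitely many applications.

### 3.2 The algorithmic framework

The constants satisfy $0<\eta_0\le\eta_1<1$, $0<\gamma_0\le\gamma_1<1\le\gamma_2$, $\epsilon_g>0$ and $\mu\ge1$.

**Step 0.** Choose $\Delta_0>0$ and a set $Y$ of at least two points. Let $x_0$ be its best point.

**Step 1.** After possibly discarding points other than $x_k$, build a model that interpolates $f$ on $Y$. If $\|g_k\|\le\epsilon_g$ and $Y$ is not adequate in $\mathcal Q_k(\mu\|g_k\|)$, improve $Y$ and update the model until $Y$ is adequate in $\mathcal Q_k(\delta_k)$ for some $0<\delta_k\le\mu\|g_k\|$.

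**Step 2.** Let $x_k+s_k$ minimize $m_k$ in $\mathcal B_k$, and set

$$\pi_k=m_k(x_k)-m_k(x_k+s_k),\qquad \rho_k=\frac{f(x_k)-f(x_k+s_k)}{\pi_k}.$$

**Step 3.** If $\rho_k\ge\eta_1$, insert $x_k+s_k$ in $Y$, removing a point if $Y$ already has $(n+1)(n+2)/2$ points. If $\rho_k<\eta_1$ and $Y$ is not adequate in $\mathcal B_k$, improve $Y$ in $\mathcal B_k$.

**Step 4.** If $\rho_k\ge\eta_1$, choose $\Delta_{k+1}\in[\Delta_k,\gamma_2\Delta_k]$. If $\rho_k<\eta_1$ and $Y$ is adequate in $\mathcal B_k$, choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$. Otherwise keep the radius.

**Step 5.** Let $\hat x_k$ be a best point of $Y\setminus\{x_k\}$. If

$$f(x_k)-f(\hat x_k)\ge\eta_0\pi_k,\tag{3.3}$$

call the iteration *successful* and set $x_{k+1}=\hat x_k$. Otherwise set $x_{k+1}=x_k$. Return to Step 1.

Some comments will fix our reading of these steps.

1. A *run* is a sequence of iterations that obeys these rules, satisfies A.3 and A.4 for some constants, and contains infinitely many successful iterations. We do not discuss sequences whose iterates are eventually constant.

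2. As in the analysis of CST, the adequacy test in Step 4 refers to the set that defined $m_k$. In our examples, it has the same outcome before and after Step 3.

3. Step 1 may reduce $Y$ to $\{x_k\}$ and start from the constant model, which triggers the improvement. It can therefore install any set that is adequate in a ball of radius $\delta_k\le\mu\|g_k\|$, where $g_k$ is the gradient of the new model. We call this *resampling*. CST also explicitly allow further improvements of the model.

4. Step 1 ensures that $g_k\neq0$. Hence $\pi_k>0$, and every successful iteration strictly decreases $f$. An iteration with $\rho_k\ge\eta_1$ is always successful.

We write $\chi_k=\|\nabla f(x_k)\|$, and record the two properties on which our positive results rest.

**Lemma 1** *Assume A.1. For every run there is a constant $\kappa\in(0,1]$ such that*

*(i) if iteration $k$ is successful, then $f(x_k)-f(x_{k+1})\ge\kappa\chi_k\min[\chi_k,\Delta_k]$;*

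*(ii) if $\Delta_{k+1}<\Delta_k$, then $\Delta_{k+1}\ge\kappa\chi_k$.*

**Proof.** If $\|g_k\|>\epsilon_g$, then $\chi_k\le(\kappa_{\rm fg}/\epsilon_g)\|g_k\|$. Otherwise, Step 1 and A.4 give

$$\chi_k\le(1+\kappa_{\rm eg}\mu\max[1,\mu\epsilon_g])\,\|g_k\|.$$

In both cases $\chi_k$ is at most a fixed multiple of $\|g_k\|$. The classical Cauchy estimate (Moré, 1983) is

$$\pi_k\ge\tfrac12\|g_k\|\min\left[\frac{\|g_k\|}{\kappa_{\rm mh}},\Delta_k\right].\tag{3.4}$$

Together with (3.3), this proves (i).

Suppose now that the radius is reduced. If $\Delta_k\ge1$, then $\chi_k\le\kappa_{\rm fg}\Delta_k$. If $\Delta_k<1$, then $\rho_k<\eta_1$, A.4 and Taylor's theorem give

$$(1-\eta_1)\pi_k<f(x_k+s_k)-m_k(x_k+s_k)\le\left(\kappa_{\rm eg}+\tfrac12\kappa_{\rm fh}+\tfrac12\kappa_{\rm mh}\right)\Delta_k^2 .$$

By (3.4), $\|g_k\|$ is then at most a fixed multiple of $\Delta_k$, and hence so is $\chi_k$. Since $\Delta_{k+1}\ge\gamma_0\Delta_k$, we obtain (ii). □

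## 4 An analysis of the limit points

### 4.1 The exact condition

The radius remembers the gradient at the point where it was last reduced. A method that leaves a nearly critical point by a long move may therefore reach a point with a large gradient while its radius is still tiny. Very little decrease is then required of it. It can repeat such visits indefinitely if the radius is small compared with the decrease still to come, and this is what (1.2) expresses.

**Theorem 2** *Assume A.1 and A.2, and fix any admissible values of the algorithmic constants. Let $\nabla f(\bar x)\ne0$. Then $\bar x$ is a limit point of some run if and only if $c=f(\bar x)$ is an irregular value of $f$. It is a limit point of some run with bounded iterates if and only if (1.2) holds for a bounded sequence.*

**Proof.** *Necessity.* Let $\bar x$ be a limit point of a run. Then $f(x_k)>c$ for all $k$, and $f(x_k)\to c$. Each iterate is eventually left by a successful iteration, so there are successful iterations $k_i$ with $x_{k_i}\to\bar x$.

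Put $\epsilon=\frac12\|\nabla f(\bar x)\|$. Lemma 1 (i) gives, for large $i$,

$$\Delta_{k_i}\le\frac{f(x_{k_i})-c}{\kappa\epsilon}\longrightarrow0 .$$

Let $j_i$ be the last iteration before $k_i$ at which the radius was reduced. Since $\Delta_{k_i}\to0$, it exists for large $i$, and $j_i\to\infty$. By Lemma 1 (ii),

$$\kappa\chi_{j_i}\le\Delta_{j_i+1}\le\Delta_{k_i}\le\frac{f(x_{j_i})-c}{\kappa\epsilon}.$$

Thus the iterates $x_{j_i}$ satisfy (1.2).

*Sufficiency.* Let $\{z_j\}$ satisfy (1.2), and put $t_j=f(z_j)-c$. Passing to a subsequence, we may assume that $t_{j+1}\le t_j/4$. Since $\bar x$ is not critical, there are points $y_j\to\bar x$ with $f(y_j)=c+t_j/2$ for large $j$. After discarding finitely many terms, A.1 gives

$$\|z_i-y_j\|\ge\ell_0:=\frac{\|\nabla f(\bar x)\|}{2\kappa_{\rm fh}}\quad\text{for all } i,j.$$

We build a run that visits $z_1,y_1,z_2,y_2,\dots$ in turn.

Given the iterate $x$, an orthonormal basis $\{q_i\}$ and numbers $\delta,\beta>0$, define the *simplex model* by

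$$Y=\{x,\,x+\delta q_1,\dots,x+\delta q_n\},\qquad H=-\beta I,\qquad \langle g,q_i\rangle=\frac{f(x+\delta q_i)-f(x)}{\delta}+\frac{\beta\delta}2 .$$

It interpolates $f$ on $Y$. The Newton polynomials of $Y$ are $1$ and $\langle q_i,\cdot-x\rangle/\delta$, so $Y$ is adequate in the ball of radius $\delta$. Moreover,

$$\|g-\nabla f(x)\|\le\tfrac12\sqrt n\,(\beta+\kappa_{\rm fh})\,\delta,\qquad \pi=\|g\|\Delta+\tfrac12\beta\Delta^2 .$$

We use the constants

$$\Gamma=2\max\left[\frac{\kappa_{\rm fg}}{\eta_1},\epsilon_g\right],\qquad \beta_1=2+\frac{2(\Gamma+\kappa_{\rm fg})}{\ell_0},\qquad C=\Gamma+\beta_1,\qquad \beta_2=\frac{2(4CM+\kappa_{\rm fh}+1)}{\eta_0}.$$

*(a) If $\|\nabla f(x)\|\le4CM\Delta$, one iteration can reduce the radius and keep the iterate.*

Resample with the simplex model for $\delta=\Delta$ and $\beta=\beta_2$. This is allowed, because

$$\|g\|\ge\left(\tfrac12\beta_2-4CM-\tfrac12\kappa_{\rm fh}\right)\Delta\ge\Delta.$$

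No point of the trust region decreases $f$ by more than $(4CM+\frac12\kappa_{\rm fh})\Delta^2$, which is less than $\eta_0\pi$. Hence $\rho<\eta_1$ and (3.3) fails. Since $Y$ is adequate in the trust region, the radius is reduced.

*(b) If $\ell=\|y-x\|\ge\ell_0$, $\Delta<\min[1,\ell_0]$ and $f(x)-f(y)\ge C\Delta$, at most two iterations can move to $y$ and keep the radius.*

Resample with the simplex model for $\delta=\ell$, $\beta=\beta_1$ and $q_1=(y-x)/\ell$. This is allowed, because

$$\|g\|\ge\tfrac12\beta_1\ell-\kappa_{\rm fg}\ge\ell+\Gamma.$$

We have $\rho\le\kappa_{\rm fg}/\Gamma<\eta_1$, and $y$ lies outside the trust region, so the radius is kept. Let Step 3 replace $Y$ by

$$\{x,\,x+\Delta q_1,\dots,x+\Delta q_n\}\cup\{y\}.\tag{4.5}$$

One more improvement, the removal of $y$, would make this set adequate. The points $x+\Delta q_i$ decrease $f$ by at most $\kappa_{\rm fg}\Delta<C\Delta$, so $\hat x=y$. If (3.3) holds, we are done.

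Otherwise, let the next Step 1 reduce $Y$ to $\{x,y\}$ and use the model

$$g=\Gamma q_1,\qquad H=-\beta I,\qquad \beta=\frac{2(\Gamma\ell+f(x)-f(y))}{\ell^2}\in(0,\beta_1].$$

It interpolates $f$ at $x$ and $y$. Since $\Gamma>\epsilon_g$, Step 1 requires nothing more. Again $\rho<\eta_1$, the radius is kept, and Step 3 produces (4.5). This time $\pi\le C\Delta$, so $y$ is accepted.

All these models satisfy A.3 and A.4 with fixed constants. For the last one, A.4 is relevant only when $n=1$, and it follows from $\|g-\nabla f(x)\|\le(\Gamma+\kappa_{\rm fg})\,\ell/\ell_0$.

Discard further terms so that $t_1/(4C)<\min[1,\ell_0]$. Start at $z_1$, taking a discarded $z_j$ as the second initial point. At $z_j$, apply (a) as long as $\Delta>t_j/(4C)$. This is possible because then $\|\nabla f(z_j)\|\le Mt_j\le4CM\Delta$. Next apply (b) to move to $y_j$, and again to move to $z_{j+1}$. Each move decreases $f$ by at least $t_j/4\ge C\Delta$.

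The resulting run has $\bar x$ as a limit point, and its iterates are bounded if $\{z_j\}$ is. □

Every iteration of this run has $\rho_k<\eta_1$, so the construction is unaffected by the rule used to enlarge the radius. The proof of necessity uses only Lemma 1. It therefore applies equally to classical trust-region methods whose successful iterations are followed by descent steps of arbitrary length.

**Corollary 3** *(i) Assume A.1 and A.2. Suppose that at each critical point $z_*$,*

$$\frac{\|\nabla f(z)\|}{f(z)-f(z_*)}\to\infty\quad\text{as } z\to z_* \text{ with } f(z)>f(z_*).\tag{4.6}$$

*Then $\nabla f(x_k)\to0$ in every run with bounded iterates. Condition (4.6) holds if $f$ is convex, if $f$ is real analytic near $z_*$, or if $\nabla^2f(z_*)$ is nonsingular.*

*(ii) For the convex analytic function $f(x)=\sqrt{1+\|x\|^2}-x_1$ on $\mathbf R^2$, which has no critical point, every point of the plane is a limit point of some run.*

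**Proof.** (i) A bounded sequence satisfying (1.2) has a subsequence converging to a critical point $z_*$ with $f(z_*)=c$. This contradicts (4.6), so Theorem 2 shows that all limit points are critical.

If $f$ is convex, then $f(z)-f(z_*)\le\|\nabla f(z)\|\,\|z-z_*\|$, which gives (4.6). In the other two cases,

$$\|\nabla f(z)\|\ge\kappa'|f(z)-f(z_*)|^{\theta}$$

near $z_*$, for some $\kappa'>0$ and $\theta<1$. This is the inequality of Łojasiewicz (1963) in the analytic case. In the nonsingular case it follows from Taylor's theorem, with $\theta=\frac12$.

(ii) The function is positive and satisfies A.1. For $b>0$, the level set $\{f=b\}$ is the parabola $1+x_2^2=2bx_1+b^2$. On it, $\nabla f=(-b,x_2)/(x_1+b)$, which tends to zero at infinity. Hence every positive number is an irregular value. □

### 4.2 A method with a prescribed stencil

The runs in Theorem 2 choose their sample points and Hessians with knowledge of $f$. We now show that failure also occurs when these choices are fixed in advance.

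In $\mathbf R^3$, write $x=(u,w,v)$ and let

$$S(x,\delta)=\{x,\ x\pm\delta e_1,\ x\pm\delta e_2,\ x+\delta e_3\}.$$

We interpolate on this set from the span of $1,u,w,v,u^2,w^2$. With the origin at $x$, the Newton polynomials are

$$1,\quad \frac u\delta,\quad \frac w\delta,\quad \frac v\delta,\quad \frac{u(u-\delta)}{2\delta^2},\quad \frac{w(w-\delta)}{2\delta^2}.$$

All are bounded by $1$ on the ball of radius $\delta$, so the set is adequate there. The model consists of central differences in $u$ and $w$ and a forward difference in $v$. Hence A.1 implies A.3 and A.4.

Given a positive function $\omega$, the *stencil method* is the following instance of the framework.

- An iteration is *narrow* if the previous one was wide and unsuccessful. Otherwise it is *wide*.
- Step 1 resamples with $S(x_k,\delta_k)$, where $\delta_k=\omega(\Delta_k)$ in a wide iteration and $\delta_k=\Delta_k$ in a narrow one. If necessary, $\delta_k$ is halved until $\delta_k\le\mu\|g_k\|$.
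- An improvement in Step 3 replaces one point by its counterpart in $S(x_k,\Delta_k)$, beginning with $x_k+\delta_ke_3$.
- Step 4 keeps the radius when $\rho_k\ge\eta_1$, and reduces it by the factor $\gamma_1$ when a reduction is required.

**Theorem 4** *Suppose that $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. For any admissible algorithmic constants, there are a compactly supported function $f\in C^\infty(\mathbf R^3)$, a starting point and an initial radius for which the stencil method generates a bounded run whose limit points include a segment of non-critical points.*

We confine the iterates to the plane $v=0$, where they follow an infinitely long winding valley. Such valleys are a classical device (Curry, 1944). The additional feature here is a slope across the plane, which the method never uses.

**Proof.** *The function.* Choose $a,\psi,\phi\in C^\infty(\mathbf R)$ such that

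- $a(u)=0$ for $u\le0$, and $0<a(u)\le1$ for $u>0$;
- $\psi(u)=0$ for $u\ge\frac32$, $\psi'(u)<0$ for $u<\frac32$, and $\psi(1)=1$;
- $\phi\ge0$, $\phi=0$ outside $(-1,1)$, and $\phi\ge6$ on $[-\frac1{10},\frac1{10}]$.

For $j\ge j_0$, put $\lambda_j=2^{-j}$, $\alpha_j=2^{-j^2}$ and $w_j=-20\lambda_j$. *Layer $j$* is the region $w_j\le w\le w_{j+1}$. In it we use the coordinate $\xi=(w-w_j)/\lambda_j\in[0,10]$.

Let $\tau_j\in(0,\alpha_j]$ be numbers to be chosen below. Define a continuous function $b$ by $b(w)=0$ for $w\ge0$, by $-b'=\alpha_{j_0}$ for $w\le w_{j_0}$, and, in layer $j$, by

$$-b'=\alpha_j\quad(0\le\xi\le7),\qquad -b'=\tau_j\quad(8\le\xi\le9).$$

On $7\le\xi\le8$ and $9\le\xi\le10$, join the adjacent values of $-b'$ by affine images of one fixed smooth monotone step function. In layer $j$, set

$$h(u,w)=b(w)+\alpha_j\lambda_j\big[\phi(\xi-2)\psi(u)+\phi(\xi-5)\psi(-u)\big],$$

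and set $h=b$ outside the layers.

For $|u|\le3$, the derivatives of $h$ of order $r$ in layer $j$ are $O(\alpha_j\lambda_j^{-r})$, uniformly in the choice of the $\tau_j$. Hence $h$ is $C^\infty$, and all its derivatives vanish on $w=0$. We take $j_0\ge 1$ so large that $\|\nabla h\|\le1$ and $\|\nabla^2h\|\le1$ for $|u|\le3$. Finally, let

$$f(u,w,v)=v^2+a(u)\,v+h(u,w)$$

on the box $|u|\le3$, $|w|\le11$, $|v|\le1$, and cut this function off smoothly outside the box. All points examined below lie in the box.

*The choice of $\tau_j$.* Suppose that $0\le\xi\le7$ and $\partial_uh=0$. The two bumps have disjoint supports. In the term that is present, if any, either $\phi=0$, in which case $\phi'=0$, or $\psi'=0$, in which case $\psi=0$. In both cases $\partial_wh=-\alpha_j$. Therefore

$$\sigma_j:=\min_{|u|\le2,\ 0\le\xi\le7}\max\big[|\partial_uh|,|\partial_wh|\big]\in(0,1],$$

and $\sigma_j$ does not depend on the numbers $\tau_i$. Choose $r_j>0$ such that

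$$\frac{8t}{\sigma_j}<\omega(t)\le\min\left[\sigma_j,\frac{\lambda_j}{10}\right]\quad\text{for } 0<t\le r_j,\tag{4.7}$$

and set $\tau_j=\min[\alpha_j,\frac12\eta_0r_{j+1}]$.

*One iteration.* Consider an iterate with $v=0$ and $|u|\le2$, and radii $\Delta\le\delta\le\frac1{10}$. The third component of $g$ is $a(u)+\delta\ge\delta$, so no halving occurs. Also $\|g\|\le3$ and $\|H\|\le1$. Hence

$$\tfrac12\delta\Delta\le\pi\le4\Delta.\tag{4.8}$$

The trial point decreases $f$ by at most $2\Delta$, and the points $x+\delta e_3$ and $x+\Delta e_3$ increase $f$. The four points $x\pm\delta e_1$, $x\pm\delta e_2$ are still in $Y$ at Step 5. A wide iteration with $\delta>\Delta$ never changes the radius.

*Crossing a layer.* We show by induction that, for each $j\ge j_0$, the method begins a wide iteration at a point of layer $j$ with

$$v=0,\qquad |u|\le2,\qquad 0\le\xi\le1,\qquad \Delta\le r_j.\tag{4.9}$$

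For $j=j_0$, start at $(0,w_{j_0},0)$ with $\Delta_0\le r_{j_0}$, and take a second initial point slightly above it in the direction $e_3$.

Assume (4.9), and consider first the iterations that start with $\xi\le\frac{13}2$. By (4.7), one of the four points in the plane decreases $f$ by at least

$$\sigma_j\delta-\tfrac12\delta^2\ge\tfrac12\sigma_j\delta>4\Delta .$$

Such a point is better than the trial point and satisfies (3.3). These iterations are therefore all wide and successful, and they stay in the plane $v=0$.

A descent move along $e_1$ cannot increase $u$ from $u\ge\frac32$ or decrease it from $u\le-\frac32$, so $|u|\le2$ is preserved. Since $b(w)\le h\le b(w_j)$ at these iterates, they satisfy $\xi\ge0$ and

$$\phi(\xi-2)\psi(u)+\phi(\xi-5)\psi(-u)\le\xi.\tag{4.10}$$

Each iteration decreases $h\ge0$ by a fixed amount, so eventually $\xi>\frac{13}2$.

A move changes $\xi$ by at most $\frac1{10}$. Some iterate therefore has $|\xi-2|\le\frac1{10}$, and (4.10) forces $u>1$ there. In the same way, every iterate with $|\xi-5|\le\frac1{10}$ has $u<-1$. After the last of these we have $\xi>5$, where $h$ is nondecreasing in $u$. Hence $u<-1$ when $\xi$ first exceeds $\frac{13}2$.

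From then until $\xi$ reaches $10$, all examined points lie where $f=v^2+b(w)$. Since $b$ is strictly decreasing there and $\Delta\le\delta$, the best point is always $x+\delta e_2$. Let $\sigma>0$ be a lower bound for $-b'$ on this region. By (4.8), a wide iteration succeeds whenever $\sigma\omega(\Delta)\ge4\Delta$, which holds for all sufficiently small $\Delta$. Narrow iterations, and thus reductions, occur only above this threshold, so the radius stays bounded away from zero. Every unsuccessful narrow iteration reduces it. The method therefore keeps making successful moves, of length bounded below, and reaches $\xi\ge10$.

One of these moves has both ends in $8\le\xi\le9$. For that move, (3.3) and (4.8) give

$$\tau_j\delta\ge\tfrac12\eta_0\delta\Delta,$$

so $\Delta\le r_{j+1}$. The radius never increases. The first iterate with $\xi\ge10$ follows a successful iteration, and its coordinate in layer $j+1$ is at most $\frac15$. Thus (4.9) holds for $j+1$.

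*Conclusion.* In every layer the iterates pass from $u>1$ to $u<-1$. Their steps tend to zero, and so does $w$. Hence every point $(u,0,0)$ with $|u|\le1$ is a limit point. But $\nabla f(u,0,0)=(0,0,a(u))\ne0$ for $0<u\le1$. □

### 4.3 Recovering criticality

Theorem 4 applies, for instance, to $\omega(t)=t\log\log(1/t)$ for small $t$. The next result shows that a bounded ratio $\omega(t)/t$ causes no failure. More importantly, it shows that long moves need not be refused, provided the radius is raised after them. Raising the radius to a fixed minimum after a successful iteration is a known device (Friedlander, Martínez and Santos, 1994). The condition below is weaker, since it lets the radius tend to zero with the moves.

**Theorem 5** *Assume A.1 and A.2, and allow $\Delta_{k+1}$ to be increased after Step 5. If a run satisfies*

$$\Delta_{k+1}\ge\theta\min\big[1,\|x_{k+1}-x_k\|\big]\quad\text{for all } k\tag{4.11}$$

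*with a fixed $\theta>0$, then $\nabla f(x_k)\to0$. In particular, this holds for the unmodified algorithm if $\|x_{k+1}-x_k\|/\Delta_k$ is bounded.*

**Proof.** Lemma 1 is unaffected by increases of the radius. If $\chi_k$ were eventually bounded away from zero, part (ii) would bound the radius away from zero, and part (i) would contradict A.2. Hence $\liminf\chi_k=0$.

Suppose that $\chi_k\ge2\epsilon>0$ for infinitely many $k$. For a large such $k$, let $k_0$ be the last index before $k$ with $\chi_{k_0}<\epsilon$. Iteration $k_0$ is successful, and $k_0\to\infty$ with $k$. Let $k_1<\dots<k_r$ be the subsequent successful iterations, ending with the first one that is at least $k$. Thus $x_{k_r}=x_k$. With $\ell_i=\|x_{k_i}-x_{k_{i-1}}\|$, assumption A.1 gives

$$\sum_{i=1}^r\ell_i\ge\frac{\epsilon}{\kappa_{\rm fh}}.$$

The iterations $k_{i-1}+1,\dots,k_i$ all start from the same point, where the gradient has norm at least $\epsilon$. By (4.11) and Lemma 1 (ii),

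$$\Delta_{k_i}\ge\min[\theta\ell_i,\ \theta,\ \kappa\epsilon].$$

Lemma 1 (i) now yields

$$f(x_{k_0})-f(x_{k_r+1})\ge\kappa\epsilon\sum_{i=1}^r\min[\theta\ell_i,\theta,\kappa\epsilon]\ge\kappa\epsilon\min\left[\frac{\theta\epsilon}{\kappa_{\rm fh}},\theta,\kappa\epsilon\right].$$

The left-hand side tends to zero, because $\{f(x_k)\}$ converges. This is a contradiction.

The last assertion follows from $\Delta_{k+1}\ge\gamma_0\Delta_k$. □

Both of our constructions use models that are less than fully quadratic. For smooth functions and the adequacy test of Section 3.1, this cannot be avoided.

**Theorem 6** *Assume A.1 and A.2, and suppose that $f$ has bounded continuous third derivatives. Consider a run in which $Y$ is a poised set of $(n+1)(n+2)/2$ points at every iteration that reduces the radius. Then $\inf_k\Delta_k>0$ and $\nabla f(x_k)\to0$.*

**Proof.** Suppose that the radius is reduced at an iteration with $\Delta_k\le1$. Then $Y$ is adequate in $\mathcal B_k$. The error bound of Sauer and Xu (1995) for quadratic interpolation gives $|f-m_k|\le\kappa_3\Delta_k^3$ on $\mathcal B_k$, where $\kappa_3$ depends only on $n$, $\kappa_{\rm n}$ and the bound on the third derivatives.

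If $\|g_k\|\le\epsilon_g$, Step 1 also ensures that $Y\subset\mathcal Q_k(\mu\|g_k\|)$. A Newton polynomial of the last block takes both values $0$ and $1$ on $Y$. It is bounded by $\kappa_{\rm n}$ on $\mathcal B_k$, so Markov's inequality bounds its gradient there by $4\kappa_{\rm n}/\Delta_k$. It follows that $\Delta_k\le8\kappa_{\rm n}\mu\|g_k\|$. If instead $\|g_k\|>\epsilon_g$, then $\|g_k\|>\epsilon_g\Delta_k$.

In either case, (3.4) gives $\pi_k\ge\kappa_4\Delta_k^2$ for a fixed $\kappa_4>0$. Since $\rho_k<\eta_1$, we obtain

$$(1-\eta_1)\kappa_4\Delta_k^2<\kappa_3\Delta_k^3.$$

Reductions therefore occur only above a fixed positive radius, and $\inf_k\Delta_k>0$. Lemma 1 (i) and A.2 then show that $\chi_k\to0$ along the successful iterations. Every iterate is the starting point of one of these, which completes the proof. □

## 5 Conclusions and perspectives

Moving to the best sample point can cost a trust-region method the criticality of its limit points, even when every move passes a sufficient decrease test. For runs of the CST framework with infinitely many successful iterations, this can happen exactly at the irregular values of the objective function. Bounded runs on analytic or convex functions are thus safe, while infinite differentiability is not enough. Enforcing (4.11) removes the difficulty at no cost in function evaluations and retains every move that Step 5 would accept.

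Two questions remain. Theorem 2 describes the framework as a whole, and a particular implementation may admit fewer limit points. It would be useful to identify them for the geometry rules used in practice. Also, Theorem 6 relies on a test that rejects an interpolation set when it is much smaller than the trust region. We have not determined what happens to fully quadratic models when such sets are accepted.
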